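# A Spectral Representation of the Zero-Bias Conductance for Time-Reversal-Symmetric Andreev Interferometers

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how the conductance between a normal electrode and several superconductors can depend on the superconducting phases. The normal region is described by an arbitrary time-reversal-symmetric scattering matrix. Temperature and bias are zero, and no average is taken. For two superconductors with phase difference $|\phi|<\pi$, the conductance is shown to be a superposition, with positive weights, of the curves belonging to single resonant levels. Up to an overall factor, every such superposition is a limit of conductances, so the possible line shapes are completely classified. For any number of superconductors whose phases lie on an arc shorter than $\pi$, we obtain a sharp bound on the phase gradient of the conductance. Under the same condition we find the exact range of Andreev reflection eigenvalues compatible with given normal-state transmission eigenvalues. The condition on the arc is essential. For three superconductors whose phases wind around the circle in a given sense, any continuous nonnegative function of the phases can be approximated, again up to a factor.

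## I. Introduction

A normal conductor in contact with two superconductors has a conductance which oscillates with their phase difference $\phi$. Three decades of work on these Andreev interferometers have produced a wide variety of line shapes (for a review of the early work, see Ref. [1]). Tunnel devices oscillate sinusoidally, with a maximum at $\phi=0$ [2]. More transparent structures can have either a maximum or a minimum there [3]. Weakly probed ones can show a tall, narrow resonance at $\phi=\pi$ [4].

Much of this variety is understood through averaged theories, such as circuit theory [5] and the random-matrix and semiclassical treatments of chaotic cavities [6–8]. Our starting point is the diagrammatic theory of Argaman and Zee [7]. They use time-reversal symmetry to replace the scattering matrix of the holes, $S^*$, by $S^\dagger$, and then average over $S$ to leading order in the number of modes. The electron–hole matrix $T_{eh}$ averages to $if$, where the single number $f$ behaves like a superconducting order parameter inside the cavity.

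It is natural to ask what the first of these two steps achieves without the second. If nothing is known about a sample except that its holes scatter with $S^\dagger$, which functions of the phases can its conductance be? Since the number of free parameters is unlimited, one might expect any even nonnegative function to be possible. One might also expect a suitably tuned sample to have a sharp resonance at any chosen phase.

Both expectations are wrong. With two superconductors, the conductance of any sample, however complicated the interference inside it, has the same shape as that of a collection of independent resonant levels in parallel. The reason is that the unaveraged matrix $T_{eh}/i$ already behaves like an order parameter: its expectation value in any state is a combination of the order parameters of the electrodes, with nonnegative coefficients.

Few earlier statements apply to every sample. Symmetry requires an extremum at zero phase [1]. When all phases are equal, Beenakker's formula gives the conductance in terms of the normal transmission eigenvalues [9]. Closest to the present work, van Heck, Mi and Akhmerov [10] bounded the Andreev levels of a short multiterminal Josephson junction from below. They showed that a level can reach zero energy only if the phases form a "discrete vortex". Our Eq. (10) extends their convexity argument to a system with a normal lead.

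Two further ideas are borrowed. The pole expansion in Eq. (15) is of the kind introduced by Bergman for two-component composites [11]. The step from that expansion to the conductance has a scalar antecedent in the work of Brannan, Clunie and Kirwan on powers of functions with positive real part [12]. To our knowledge, the resulting classification and the bounds on the conductance are new.

The model is specified in the subsection below. Section II states the results and derives the restrictions on the conductance. Section III uses resonant levels to show that there are no further restrictions, and then returns to the cavity of Ref. [7]. Section IV lists open questions, and the Appendix treats a normal lead with a single mode.

### Preliminaries

We consider noninteracting quasiparticles at the Fermi energy. The normal region has a unitary $N\times N$ scattering matrix $S$, which includes any disorder, barriers and internal cavities. Lead $0$ has $W$ modes and goes to the normal electrode. Several normal contacts at a common voltage count as one lead. Leads $n=1,\dots,K$ have arbitrary widths and end on grounded $s$-wave superconductors with phases $\phi_n$. We write $z_n=e^{-i\phi_n}$.

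Let $a$ and $b$ be the electron amplitudes entering and leaving the normal region, and let $\tilde a$ and $\tilde b$ be those of the holes. A subscript selects the components in one lead. Time-reversal symmetry gives

$$
b=Sa,\qquad \tilde b=S^\dagger\tilde a, \tag{1}
$$

and Andreev reflection gives

$$
\tilde a_n=iz_nb_n,\qquad a_n=iz_n^*\tilde b_n\qquad(n\ge1). \tag{2}
$$

When only electrons are injected, $\tilde a_0=0$, we write $\tilde b_0=T_{eh}a_0=iFa_0$. The $W\times W$ matrix $F$ is thus the unaveraged version of $f$. The zero-temperature, zero-bias conductance is [1,9]

$$
\sigma=\frac{4e^2}{h}\,{\rm tr}\,F^\dagger F=\frac{4e^2}{h}\,Wg, \tag{3}
$$

which defines the Andreev reflection probability per mode, $g$.

The eigenvalues of $F^\dagger F$ are denoted by $R_1\ge\dots\ge R_W$. The normal-state transmission eigenvalues from lead $0$ into all the other leads together are $T_1\ge\dots\ge T_W$. The *spread* $\Phi$ is the length of the shortest arc containing all the $\phi_n$. A common shift of the phases only multiplies $F$ by a phase factor, so we may take $|\phi_n|\le\Phi/2$.

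The restrictions derived below use only Eqs. (1) and (2) and the unitarity of $S$. They therefore hold also with spin–orbit scattering, where Eq. (1) applies in the basis of time-reversed hole modes, and spin is counted in $W$ instead of in the prefactor of Eq. (3). The examples that establish sharpness all have $S=S^T$, as in Ref. [7].

## II. Phase dependence for an arbitrary scattering matrix

The elementary line shapes are

$$
\ell_p(\phi)=\frac{\cos^2(\phi/2)}{\left[\cos^2(\phi/2)+p\sin^2(\phi/2)\right]^2},\qquad 0\le p\le1. \tag{4}
$$

They are normalized to $\ell_p(0)=1$. For $0<p<1$ they describe a single resonant level, and the endpoints are its two weak-coupling limits. We shall establish three statements.

**(i) Line shapes.** *For $K=2$ and every $S$, there is a probability measure $P$ on $[0,1]$ such that*

$$
\sigma(\phi)=\sigma(0)\int_0^1\ell_p(\phi)\,dP(p),\qquad|\phi|<\pi. \tag{5}
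$$

*It is unique if $\sigma(0)\neq0$. Conversely, for every $P$ the integral is a limit of ratios $\sigma(\phi)/\sigma(0)$, uniformly on compact subsets of $(-\pi,\pi)$, if the number of modes is allowed to grow.*

**(ii) Sharp bounds.** *For every $K$ and $S$, and all phases with $\Phi<\pi$,*

$$
\sum_{n=1}^K\left|\frac{\partial g}{\partial\phi_n}\right|\le2g\sqrt{1-g}\,\tan\frac\Phi2. \tag{6}
$$

*Moreover, $R_k=0$ exactly when $T_k=0$. For the other $k$, define $x_k,x_k^0\ge0$ by $R_k=1/\cosh^2x_k$ and $\cosh x_k^0=2/T_k-1$. Then*

$$
|x_k-x_k^0|\le-\ln\cos\frac\Phi2. \tag{7}
$$

*Equality in Eq. (6) is attained for every $W$, every $\Phi<\pi$ and every $0<g<1$. For given phases and given $T_k$, every ordered set of $R_k$ allowed by these conditions occurs in some junction.*

**(iii) No restriction in a vortex.** *Let $K=3$ and $\phi_3=0$. Let $\Omega$ be the triangle $0<\phi_1<\pi<\phi_2<\phi_1+\pi$, in which the phases wind once around the circle. Every continuous nonnegative function on $\Omega$ is a limit of positive multiples of conductances, uniformly on compact subsets, if the number of modes is allowed to grow.*

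The first subsection collects some exact identities, the second proves Eq. (5), and the third proves Eqs. (6) and (7). The converse assertions and statement (iii) require examples, which are given in Section III.

### A. Generalities

For any solution of Eqs. (1) and (2), define the intensity and the electron current in superconducting lead $n$,

$$
\Lambda_n=|b_n|^2+|a_n|^2,\qquad J_n=|b_n|^2-|a_n|^2. \tag{8}
$$

Since $|a|=|b|$,

$$
\sum_nJ_n=|a_0|^2-|b_0|^2. \tag{9}
$$

Time-reversal symmetry supplies a second conservation law, $a^\dagger\tilde b=b^\dagger\tilde a$. Inserting $\tilde a_n=iz_nb_n$ and $\tilde b_n=-iz_na_n$, we obtain

$$
a_0^\dagger\tilde b_0-b_0^\dagger\tilde a_0=i\sum_nz_n\Lambda_n. \tag{10}
$$

Because of the factors of $i$ in Eq. (2), the incoming and outgoing intensities appear here with the *same* sign. This is the source of all the positivity properties below.

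Suppose that $\Phi<\pi$. If $a_0=\tilde a_0=0$, Eq. (10) forces every $\Lambda_n$ to vanish, and hence the whole solution. The square linear system (1), (2) therefore has a unique solution for each input $(a_0,\tilde a_0)$, and this solution is analytic in the phases. The map

$$
U:(a_0,\tilde a_0)\mapsto(b_0,\tilde b_0)
$$

is unitary, because $|\tilde a_n|=|b_n|$ and $|\tilde b_n|=|a_n|$. We may now regard $\Lambda_n$ and $J_n$ as Hermitian forms, or matrices, on the space of inputs.

Let a dot denote $\partial/\partial\phi_n$ at fixed input. Equation (1) gives $b^\dagger\dot b=a^\dagger\dot a$, and likewise for the holes, so

$$
b_0^\dagger\dot b_0+\tilde b_0^\dagger\dot{\tilde b}_0
=\sum_{m\ge1}\left[\left(a_m^\dagger\dot a_m-\tilde b_m^\dagger\dot{\tilde b}_m\right)+\left(\tilde a_m^\dagger\dot{\tilde a}_m-b_m^\dagger\dot b_m\right)\right].
$$

By Eq. (2), only $m=n$ contributes, and it gives $i|a_n|^2-i|b_n|^2$. As this holds for every input,

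$$
U^\dagger\frac{\partial U}{\partial\phi_n}=-iJ_n. \tag{11}
$$

We also need a closed expression for $F$. Let $\Pi_n$ project on lead $n$, and put $Z=\sum_{n\ge1}z_n\Pi_n$ and $L=Z+S^\dagger ZS$. When $\tilde a_0=0$, we have $\tilde b=iS^\dagger ZSa$, and so $La=Za-i\tilde b$. This vector vanishes on the superconducting modes, which we label by $s$, and equals $Fa_0$ in lead $0$. Hence

$$
F=L_{00}-L_{0s}L_{ss}^{-1}L_{s0}. \tag{12}
$$

Equation (12) continues to make sense when the $z_n$ are arbitrary points of a common open half-plane bounded by a line through the origin. Indeed, for any vector $a$,

$$
a^\dagger La=\sum_nz_n\left(|\Pi_na|^2+|\Pi_nSa|^2\right), \tag{13}
$$

which shows that $L_{ss}$ is invertible. The function $F(z_1,\dots,z_K)$ defined in this way is rational and homogeneous of degree one. Choosing $a_s=-L_{ss}^{-1}L_{s0}a_0$ gives $a_0^\dagger Fa_0=a^\dagger La$. Thus *every expectation value of $F$ lies in the sector spanned by the $z_n$*.

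When all $z_n=1$, Eq. (12) reduces to $F=t^\dagger(2-tt^\dagger)^{-1}t$, with $t=S_{s0}$. Its eigenvalues are $T_k/(2-T_k)$, which is Beenakker's result [9]. In particular, $x_k=x_k^0$ at equal phases.

### B. The spectral representation for two superconductors

Consider $F(1,\zeta)$, which is defined for $\zeta\notin(-\infty,0]$. By Eq. (13), each function $v^\dagger F(1,\zeta)v$ is nonnegative for $\zeta>0$ and has nonnegative imaginary part in the upper half-plane. A real rational function with the latter property is the sum of a linear function of nonnegative slope and of simple real poles with negative residues.

Here the poles must lie at $\zeta\le0$. A pole at zero is excluded, since it would make the function negative for small positive $\zeta$. As this applies to every $v$,

$$
F(1,\zeta)=D_0+D_\infty\zeta+\sum_jD_j\frac{\zeta}{\zeta+\beta_j}, \tag{14}
$$

with finitely many $\beta_j>0$ and with all the matrices $D$ positive semidefinite.

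Now put $z_1=e^{i\alpha}$ and $z_2=e^{-i\alpha}$, where $\alpha=\phi/2$. By homogeneity $F=z_1F(1,z_2/z_1)$, and Eq. (14) becomes

$$
F=\sum_j\frac{C_j}{\cos\alpha+i\tau_j\sin\alpha},\qquad C_j\ge0,\quad-1\le\tau_j\le1. \tag{15}
$$

A pole gives $C_j=D_j/(1+\beta_j)$ and $\tau_j=(\beta_j-1)/(\beta_j+1)$. The terms $D_0$ and $D_\infty$ correspond to $\tau=-1$ and $\tau=1$.

Introduce $w=\cos^2\alpha$ and $d(p)=w+p(1-w)$, so that $\ell_p=w/d(p)^2$. The numbers ${\rm tr}\,C_jC_k$ are nonnegative and symmetric in $j$ and $k$. The imaginary parts therefore cancel in pairs, and

$$
{\rm tr}\,F^\dagger F=\sum_{j,k}{\rm tr}(C_jC_k)\,\frac{w+\tau_j\tau_k(1-w)}{d(\tau_j^2)\,d(\tau_k^2)}. \tag{16}
$$

Terms with $\tau_j\tau_k<0$ describe destructive interference and become negative near $\phi=\pi$. Equation (5) consequently cannot hold term by term. Instead we split each term into two parts, whose sums are positive for different reasons.

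Let $\ell[p_1,p_2]$ be the uniform average of $\ell_p$ between $p_1$ and $p_2$, with $\ell[p,p]=\ell_p$. Since $d$ is linear in $p$,

$$
\ell[p_1,p_2]=\frac{w}{d(p_1)\,d(p_2)}. \tag{17}
$$

For a given term of Eq. (16), call the two parameters $\tau$ and $\tau'$, with $|\tau'|\le|\tau|$. Put $\rho=\tau'/\tau$, or $\rho=0$ if both vanish. Using $d(0)=w$ and $\rho\tau^2=\tau\tau'$, we find

$$
\frac{w+\tau\tau'(1-w)}{d(\tau^2)\,d(\tau'^2)}=(1-\rho)\,\ell[\tau'^2,\tau^2]+\rho\,\ell[0,\tau'^2]. \tag{18}
$$

The first part is a nonnegative superposition of the $\ell_p$, because $\rho\le1$. It remains so after multiplication by ${\rm tr}\,C_jC_k$.

The second part vanishes if $\tau'=0$, and otherwise equals $(\tau\tau')^{-1}\int_0^{\tau'^2}\ell_p\,dp$. The range of integration consists of those $p$ which lie below both $\tau_j^2$ and $\tau_k^2$. The sum over $j$ and $k$ therefore factorizes under the integral, and these parts add up to

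$$
\int_0^1\ell_p\,{\rm tr}\,H(p)^2\,dp,\qquad H(p)=\sum_{j:\,\tau_j^2>p}\frac{C_j}{\tau_j}. \tag{19}
$$

The matrix $H(p)$ is Hermitian, so this weight is nonnegative too.

We have expressed ${\rm tr}\,F^\dagger F$ as the integral of $\ell_p$ against a finite nonnegative measure. Setting $\phi=0$ fixes the total mass, and Eq. (5) follows.

The coefficient of $\sin^{2m}\alpha$ in the expansion of $\ell_p/w$ is $(m+1)(1-p)^m$. The conductance thus determines all the moments of $P$, and hence $P$ itself, even among signed measures on $[0,1]$. Finally, the functions of the form (5) make up a convex cone. This cone is closed under pointwise limits, by weak compactness of the probability measures on $[0,1]$. Equation (5) therefore holds also for any ensemble average, and for any rescaled large-$N$ limit.

### C. Bounds for any number of superconductors

Fix phases with $\Phi<\pi$. Let $v$ be a unit eigenvector of $F^\dagger F$ with eigenvalue $0<R<1$, and put $s=\sqrt R$ and $c=\sqrt{1-R}$. The input $\xi_1=(v,0)$ produces the output $(cv',su)$, where $v'$ and $u$ are unit vectors. We define a second input $\xi_2$ through

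$$
U\xi_1=(cv',su),\qquad U\xi_2=(-sv',cu). \tag{20}
$$

The two inputs are orthonormal, and $\xi_2$ consists of holes only. To see the latter, let $r$ be the electron–electron block of $U$. Then $r^\dagger r=1-F^\dagger F$, so $r^\dagger v'=cv$, while $T_{eh}^\dagger u=sv$. The electron part of $\xi_2$ is $-s\,r^\dagger v'+c\,T_{eh}^\dagger u=0$. We may thus write $\xi_2=(0,u')$.

We now restrict all forms to the plane spanned by $\xi_1$ and $\xi_2$. To a Hermitian $2\times2$ matrix $X$ we assign the vector

$$
\left({\rm Re}\,X_{21},\ {\rm Im}\,X_{21},\ \tfrac12(X_{11}-X_{22})\right),
$$

whose length is at most $\frac12{\rm tr}\,X$ when $X\ge0$. Let $\mathbf j_n$ be the vector assigned to $J_n$. Each of the three identities (9)–(11) has a simple meaning for these vectors.

First, for the input $\lambda_1\xi_1+\lambda_2\xi_2$, the right side of Eq. (9) is $|\lambda_1|^2-|c\lambda_1-s\lambda_2|^2$. Hence

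$$
\sum_n\mathbf j_n=(sc,\,0,\,s^2), \tag{21}
$$

a vector of length $s$.

Second, $J_n$ is the difference of two nonnegative forms whose sum is $\Lambda_n$, so $|\mathbf j_n|\le\frac12{\rm tr}\,\Lambda_n$. Adding Eq. (10) for $\xi_1$ and for $\xi_2$ gives

$$
i\sum_nz_n\,{\rm tr}\,\Lambda_n=s\,(v^\dagger u+v'^\dagger u').
$$

The right side has modulus at most $2s$, and ${\rm Re}\,z_n\ge\cos(\Phi/2)$. Therefore

$$
\sum_n|\mathbf j_n|\le\frac{s}{\cos(\Phi/2)}. \tag{22}
$$

Third, $(0,u)=U(s\xi_1+c\xi_2)$, so Eq. (11) gives

$$
v^\dagger\frac{\partial(F^\dagger F)}{\partial\phi_n}v
=2s\,{\rm Re}\left[-i(s\xi_1+c\xi_2)^\dagger J_n\xi_1\right]
=2sc\,j_{n,2}, \tag{23}
$$

where $j_{n,2}$ is the second component of $\mathbf j_n$.

The vectors $\mathbf j_n$ can be pictured as the segments of a string. Equation (21) fixes its ends, Eq. (22) limits its length, and the phase sensitivity measures how far it strays sideways. Replace each $j_{n,2}$ by its absolute value, which changes no lengths, and apply the triangle inequality:

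$$
s^2+\Big(\sum_n|j_{n,2}|\Big)^2\le\frac{s^2}{\cos^2(\Phi/2)}.
$$

Together with Eq. (23), this gives

$$
\sum_n\left|v^\dagger\frac{\partial(F^\dagger F)}{\partial\phi_n}v\right|\le2R\sqrt{1-R}\,\tan\frac\Phi2. \tag{24}
$$

For $R=0$ or $R=1$, the quantity $v^\dagger F^\dagger Fv$ is at an extremum, and Eq. (24) holds trivially. Summing over an eigenbasis, and using the concavity of $R\sqrt{1-R}$ on $[0,1]$, we obtain Eq. (6).

To prove Eq. (7), switch on the phases along the line $\theta\phi_n$, with $0\le\theta\le1$. By Rellich's theorem, an analytic one-parameter family of Hermitian matrices has analytic eigenvalues and orthonormal eigenvectors [13]. Since $|\phi_n|\le\Phi/2$, Eq. (24) gives for each branch

$$
\left|\frac{dR}{d\theta}\right|\le\Phi\,R\sqrt{1-R}\,\tan\frac{\theta\Phi}2.
$$

A branch thus either vanishes identically or never vanishes. In the second case $x$ is continuous, and wherever $x>0$ it obeys $|dx/d\theta|\le(\Phi/2)\tan(\theta\Phi/2)$. The integral of this bound is $-\ln\cos(\Phi/2)$. Sorting the branches at the two ends cannot increase the largest displacement, and Eq. (7) is proved.

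## III. Simple applications

We begin with a solvable family of junctions having $W=1$. Let $E$ be a real $N\times m$ matrix of rank $m$, whose columns describe the coupling of $m$ resonant levels to the leads. Take

$$
S=1-2E(E^TE)^{-1}E^T,
$$

which is symmetric and unitary. Denote the row of $E$ belonging to lead $0$ by $\eta^T$, and the block belonging to lead $n$ by $E_n$. Put $\Gamma_n=E_n^TE_n$ and $\Delta=\sum_nz_n\Gamma_n$. The $\Gamma_n$ may be any real positive semidefinite matrices compatible with the rank condition.

The equation $b=Sa$ is equivalent to $a-b=2E\psi$, for some vector $\psi$, together with $E^T(a+b)=0$. The same holds for the holes, with a vector $\tilde\psi$. Equation (2) gives $a_n+b_n=-2iz_n^*E_n\tilde\psi$ and $\tilde a_n+\tilde b_n=-2iz_nE_n\psi$. For $a_0=1$ and $\tilde a_0=0$ we are left with

$$
\eta\,(1-\eta^T\psi)=i\Delta^*\tilde\psi,\qquad\eta\,\eta^T\tilde\psi=-i\Delta\psi,\qquad iF=-2\eta^T\tilde\psi. \tag{25}
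$$

When $\Delta$ is invertible, the solution is

$$
F=\frac{2Y^*}{1+|Y|^2},\qquad Y=\eta^T\Delta^{-1}\eta. \tag{26}
$$

For a single level with $\Gamma_0=\eta^2>0$, we recover the familiar form

$$
R=\frac{4\Gamma_0^2|\Delta|^2}{(\Gamma_0^2+|\Delta|^2)^2},\qquad x=\left|\ln\frac{|\Delta|}{\Gamma_0}\right|. \tag{27}
$$

By Eq. (25), the expression for $R$ holds also at $\Delta=0$. Junctions can be placed in parallel by taking the direct sum of their scattering matrices, and their conductances then add.

*The converse in (i).* Couple a level equally to two superconductors, with total width $\Gamma=\Gamma_1+\Gamma_2$. Then $|\Delta|=\Gamma\cos(\phi/2)$, and

$$
R=4p(1-p)\,\ell_p(\phi),\qquad p=\frac{\Gamma_0^2}{\Gamma_0^2+\Gamma^2}. \tag{28}
$$

Placing $m_j$ levels with parameter $p_j$ in parallel gives a measure $P$ with weights proportional to $m_jp_j(1-p_j)$. Such measures are weakly dense among the probability measures on $[0,1]$. Since $\ell_p(\phi)$ is jointly continuous for $|\phi|<\pi$, statement (i) is complete.

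*Sharpness in (ii).* Couple the level only to the two superconductors at the ends of the arc. For equal couplings, Eq. (27) gives $|dx/d\Phi|=\frac12\tan(\Phi/2)$ whenever $R<1$. Thus $W$ identical levels attain equality in Eq. (6), and $\Gamma_0$ can be adjusted to give any $0<g<1$.

For Eq. (7), take $\Gamma_0=1$ and $\Gamma=\exp(\pm x_k^0)$. Either sign gives the transmission eigenvalue $T_k$. As $\Gamma$ is redistributed between the two superconductors, $|\Delta|/\Gamma$ covers the interval $[\cos(\Phi/2),1]$. The two signs together therefore produce every $x_k\ge0$ allowed by Eq. (7). Using one level for each nonzero $T_k$, and a totally reflected mode for each $T_k=0$, completes statement (ii).

*Statement (iii).* Take a single level with $\Gamma_3=1$ and $\Gamma_0=\epsilon$. At a fixed point $\phi=(\phi_1,\phi_2)$ of $\Omega$, the map

$$
(\Gamma_1,\Gamma_2)\mapsto\Delta=\Gamma_1z_1+\Gamma_2z_2+1
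$$

is an affine bijection of the plane, and its Jacobian has modulus $\sin(\phi_2-\phi_1)$. It vanishes at one point $\gamma(\phi)$, where the three terms close into a triangle. A triangle of given orientation is determined by its sides, so $\gamma$ is a homeomorphism of $\Omega$ onto an open subset of the positive quadrant.

It suffices to approximate a continuous $G\ge0$ with compact support in $\Omega$. Define a density of levels by $\mu(\gamma(\phi))=G(\phi)\sin(\phi_2-\phi_1)$, and $\mu=0$ elsewhere. In the $\Delta$ plane, the integral of $R$ over any fixed disc about the origin is $8\pi\epsilon^2\ln(1/\epsilon)+O(\epsilon^2)$. Over any fixed annulus it is $O(\epsilon^2)$. Since $\mu$ is uniformly continuous and compactly supported,

$$
\lim_{\epsilon\to0}\frac1{8\pi\epsilon^2\ln(1/\epsilon)}\int\mu\,R\;d\Gamma_1\,d\Gamma_2=G(\phi), \tag{29}
$$

uniformly on compact subsets of $\Omega$. At fixed $\epsilon$, the integral is a uniform limit of Riemann sums with nonnegative rational weights. Each such sum is a multiple of the conductance of finitely many levels in parallel. This proves (iii).

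We turn to some consequences for two superconductors. A phase-independent conductance corresponds to the uniform measure $P$, since $\ell[0,1]=1$. In general, the mean $\bar p$ of $P$ is fixed by the curvature at zero phase, $\sigma''(0)/\sigma(0)=\frac12-\bar p$. Because $\ell_p$ is convex in $p$, this one number confines the entire curve:

$$
\ell_{\bar p}(\phi)\le\frac{\sigma(\phi)}{\sigma(0)}\le\bar p\cos^2\frac\phi2+\frac{1-\bar p}{\cos^2(\phi/2)}. \tag{30}
$$

Neither side can be improved, by statement (i). Without knowledge of $\bar p$, the ratio lies between $\cos^2(\phi/2)$ and $1/\cos^2(\phi/2)$. Equation (6) gives the local version $|d\ln\sigma/d\phi|\le|\tan(\phi/2)|$. Tall, narrow resonances such as those of Ref. [4] can therefore occur only near $\phi=\pi$.

Equation (5) contains more than these bounds. For example, the sinusoid $A+B\cos\phi$ is represented by a uniform measure of mass $A-B$, together with a mass $2B$ at $p=1$. By uniqueness, it is an admissible shape only if $0\le B\le A$. An exactly sinusoidal oscillation must thus have its *maximum* at zero phase. A zero-phase minimum, however shallow, is always accompanied by higher harmonics.

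Consider finally the chaotic cavity of Ref. [7], with a fraction $n_s$ of its modes in superconducting leads. At equal phases and large $N$, Argaman and Zee find

$$
\langle g\rangle=g_0=\frac1{2(1-n_s)}\left(1-\frac1{\sqrt{1+4n_s-4n_s^2}}\right), \tag{31}
$$

while a magnetic field in the cavity changes this to $n_s/(1+n_s)$. Can phase differences alone imitate the field?

By concavity, Eq. (6) holds for $\langle g\rangle$, and it can be integrated as in Section II C. Write $g_0=1/\cosh^2x_0$. However the superconducting modes are shared among the electrodes, for $\Phi<\pi$ and $N\to\infty$ we have

$$
\langle g\rangle\ge\frac1{\cosh^2\left[x_0-\ln\cos(\Phi/2)\right]}. \tag{32}
$$

As $n_s\to1$, $x_0$ tends to zero, and the field halves the conductance. To achieve the same with phases requires $\cos(\Phi/2)\le\sqrt2-1$, that is, a spread of at least $131^\circ$.

## IV. Conclusions and outlook

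The relation $S^*=S^\dagger$ restricts the zero-bias conductance of an Andreev interferometer severely, before any averaging. With two superconductors, the closure of the set of normalized line shapes is exactly the set of mixtures (5). With any number of superconductors of spread less than $\pi$, Beenakker's formula is replaced by the inequalities (7), which are necessary and sufficient. Once three phases form a vortex, no restriction on the shape survives.

None of these statements depends on the geometry or the disorder. They can thus be used to test an experiment or a numerical calculation without a model of the sample. A violation of Eq. (5) or Eq. (6) signals that one of the assumptions fails, for example through a finite excitation energy, interactions, or broken time-reversal symmetry in the normal region.

Several questions remain. We have classified the line shapes when $W$ is unrestricted and, in the Appendix, when $W=1$, but not for other fixed $W$. We have not determined whether statement (iii) extends to four or more superconductors. Nor have we treated finite bias, or normal electrodes held at different voltages. At finite bias, electrons and holes scatter at different energies and Eq. (10) acquires an additional term. It would be interesting to know how quickly the restrictions disappear as the bias approaches the Thouless energy.

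## Appendix

For $W=1$ there is a second route to Eq. (5), and it gives a stronger result. If $\sigma(0)\ne0$, there is a probability measure $Q$ on $[0,1]$ such that

$$
\frac{\sigma(\phi)}{\sigma(0)}=\left[\int_0^1\sqrt{\ell_p(\phi)}\;dQ(p)\right]^2,\qquad|\phi|<\pi. \tag{A1}
$$

Conversely, every such function is a locally uniform limit of normalized single-mode conductances.

Regard Eq. (15) as a scalar function $F(\alpha)$ in the strip $|{\rm Re}\,\alpha|<\pi/2$. Each denominator is a convex combination of $e^{i\alpha}$ and $e^{-i\alpha}$, so $F$ has positive real part there. With principal square roots, the function $\sqrt{F(\alpha)}\sqrt{F(-\alpha)}$ is analytic and even, has positive real part, and equals $|F|$ for real $\alpha$.

The map $y=\cos\alpha$ takes the strip onto the right half-plane and identifies only $\alpha$ with $-\alpha$. Hence $|F|$ extends to an analytic function of $y$ in that half-plane, with positive real part. It is real on $(0,1]$, and therefore on the whole positive axis. By Cauer's form of the Herglotz theorem [14], every function with these properties can be written as

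$$
\int_0^1\frac{y\,d\nu(p)}{p+(1-p)y^2}, \tag{A2}
$$

with a finite nonnegative measure $\nu$. The kernel is $\sqrt{\ell_p}$, and normalizing $\nu$ gives Eq. (A1).

By Eq. (17), $\sqrt{\ell_{p_1}\ell_{p_2}}=\ell[p_1,p_2]$. Expanding the square thus reproduces Eq. (5). The measure $P$ is the distribution of a point chosen uniformly between two independent samples from $Q$.

For the converse it suffices to take $Q$ with finitely many weights $q_j$ at points $p_j$. In Eq. (26), choose $\Gamma_1$ and $\Gamma_2$ diagonal, with entries $(1+\tau)/2$ and $(1-\tau)/2$. For each $j$ use two levels, with $\tau=\pm\sqrt{p_j}$ and $\eta^2=\epsilon q_j/2$. Then $Y=\epsilon\sum_jq_j\sqrt{\ell_{p_j}}$, and $\sigma(\phi)/\sigma(0)$ tends to the right side of Eq. (A1) as $\epsilon\to0$.

## References

[1] C. J. Lambert and R. Raimondi, J. Phys.: Condens. Matter **10**, 901 (1998), cond-mat/9708056.

[2] F. W. J. Hekking and Yu. V. Nazarov, Phys. Rev. Lett. **71**, 1625 (1993); H. Pothier, S. Guéron, D. Esteve and M. H. Devoret, Phys. Rev. Lett. **73**, 2488 (1994).

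[3] N. K. Allsopp, J. Sánchez Cañizares, R. Raimondi and C. J. Lambert, "Giant conductance oscillations in mesoscopic Andreev interferometers", cond-mat/9504113.

[4] A. Kadigrobov, A. Zagoskin, R. I. Shekhter and M. Jonson, Phys. Rev. B **52**, R8662 (1995); M. C. Goorden, Ph. Jacquod and J. Weiss, Phys. Rev. Lett. **100**, 067001 (2008), arXiv:0712.2252.

[5] Yu. V. Nazarov, Phys. Rev. Lett. **73**, 1420 (1994); N. Argaman, "Random scattering matrices and the circuit theory of Andreev conductances", cond-mat/9608084.

[6] C. W. J. Beenakker, J. A. Melsen and P. W. Brouwer, Phys. Rev. B **51**, 13883 (1995); P. W. Brouwer and C. W. J. Beenakker, J. Math. Phys. **37**, 4904 (1996), cond-mat/9604059.

[7] N. Argaman and A. Zee, Phys. Rev. B **54**, 7406 (1996), cond-mat/9603136.

[8] T. Engl, J. Kuipers and K. Richter, "Conductance and thermopower of ballistic Andreev cavities", arXiv:1012.3385.

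[9] C. W. J. Beenakker, Phys. Rev. B **46**, 12841 (1992).

[10] B. van Heck, S. Mi and A. R. Akhmerov, Phys. Rev. B **90**, 155450 (2014), arXiv:1408.1563.

[11] D. J. Bergman, Phys. Rep. **43**, 377 (1978); see also G. W. Milton, *The Theory of Composites* (Cambridge University Press, 2002).

[12] D. A. Brannan, J. G. Clunie and W. E. Kirwan, Ann. Acad. Sci. Fenn. Ser. A I, No. 523 (1973).

[13] T. Kato, *Perturbation Theory for Linear Operators* (Springer, 1966), Chapter II, Section 6.

[14] W. Cauer, Bull. Amer. Math. Soc. **38**, 713 (1932).
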